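\documentclass[12pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Ww}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eup}{\mathrm{e}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\allowdisplaybreaks

\title{\textbf{Small deviations in Wasserstein distance for the empirical measure of a subordinated process}}
\author{Claude}
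\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $\mu_T$ be the empirical measure of the process generated by $-(-L)^\alpha+Z$ on a closed $d$-dimensional manifold. Here $L$ is a weighted Laplacian with invariant measure $\mu$, and $Z$ is a divergence-free drift, assumed to vanish if $\alpha<1/2$. We study the probability that $\mu_T$ is much closer to $\mu$ than it typically is. For the stationary process, $d>1+\alpha$ and $1\le p<\infty$, we find the order of $-\log\Pp(\Ww_p(\mu_T,\mu)\le r)$ for all $r$ below a constant multiple of the mean rate; in the upper part of this range in the critical dimension $d=2+2\alpha$, we find it up to constants in an exponent. We also prove three exact results. For $\alpha<1$, $d>2\alpha$ and very small $r$, the leading constant is given by optimal quantization. In the critical dimension, $\Ww_2^2$ falls below a fraction $\theta$ of its mean with probability $\exp(-T^{(1-\theta)d/2+o(1)})$. Below the critical dimension, $\Ww_2$ obeys a Chung law of the iterated logarithm with an explicit constant. The last two results require $Z=0$ also for $\alpha=1/2$. The main tools are a martingale inequality at a single spatial scale and a change of measure to a stationary self-repelling process.
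\end{abstract}

\section{Introduction and Main Results}

The optimal matching problem asks how far the empirical measure of $n$ independent uniform points in $[0,1]^d$ is from the uniform distribution. By \cite{AKT} and later work, the mean Wasserstein distance has order $n^{-1/2}$ for $d=1$, $(\log n/n)^{1/2}$ for $d=2$, and $n^{-1/d}$ for $d\ge3$. The constant in the critical dimension $d=2$ was found in \cite{AST} for the quadratic cost; see \cite{AGGT} for other exponents. Empirical measures of Markov processes show the same three regimes, with a higher critical dimension. This is proved in \cite{WZ,WWZ,TWZ} for diffusions, in \cite{WW,Wa} for subordinated diffusions, and by Schilling and Wu \cite{SW} for subordinated diffusions with a drift.

Less is known about the distribution of the distance. There is a limit law below the critical dimension \cite{WZ}, and Bernstein-type inequalities \cite{WWZ,SW,Zh} control large errors. The lower bounds in the papers above, however, concern moments. They do not say how probable it is that a path equidistributes much \emph{better} than usual. Donsker--Varadhan theory does not answer this either, because its rate function vanishes at the invariant measure. In this paper we determine this lower tail, from the mean rate down to arbitrarily small distances. We know of no earlier result of this kind, even for Brownian motion.

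We use the framework of \cite{SW}, with smooth data and without boundary. Let $(M,\rho)$ be a closed connected Riemannian manifold of dimension $d$, and let $\mu(\dd x)=\eup^{V(x)}\dd x$ be a probability measure with $V\in C^\infty(M)$. Put $L=\Delta+\nabla V\cdot\nabla$ and $A=-L$. Let $Z$ be a smooth vector field with $\mu(Zf)=0$ for all smooth $f$, and let $\alpha\in(0,1]$. \emph{Throughout the paper we assume}
\begin{equation}\label{H}
\alpha\ge\tfrac12\qquad\text{or}\qquad Z=0 .
\end{equation}
Then $\Lcal=-A^\alpha+Z$ is elliptic of order $2\alpha$. It generates a Feller semigroup $(P_t^\alpha)$ with core $C^\infty(M)$, whose adjoint in $L^2(\mu)$ is obtained by changing $Z$ to $-Z$. Let $(X_t)$ be the associated process and
\[
\mu_T=\frac1T\int_0^T\delta_{X_t}\,\dd t,\qquad
I_p(T,r)=-\log\Pp^\mu\big(\Ww_p(\mu_T,\mu)\le r\big),
\]
where $\Ww_p$ is the $p$-Wasserstein distance for the metric $\rho$. We set
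\[
\beta=2+2\alpha-d,\qquad r_T=T^{-\frac1{d-2\alpha}}\quad(\text{if }d>2\alpha),\qquad
\omega=\frac{\Vol(M)}{(4\pi)^{d/2}\Gamma(d/2)} .
\]
The length $r_T$ is the scale of the typical gaps in the path at time $T$. The mean rate found in \cite[Theorems 1.1 and 1.2]{SW}, for $\alpha>1/2$ or $Z=0$, is
\[
\gamma(T)=\begin{cases}T^{-1/2},&\beta>0,\\ (\log T/T)^{1/2},&\beta=0,\\ r_T,&\beta<0.\end{cases}
\]
Our first result covers all $r\le c\gamma(T)$.

\begin{theorem}[Order of the lower tail]\label{T1}
Let $d>1+\alpha$ and $1\le p<\infty$. There are $c,C>0$ such that the following holds for $T\ge C$.
\begin{enumerate}[\upshape(i)]
\item If $0<r\le cr_T$, then
\[
I_p(T,r)\asymp\begin{cases}r^{-d}\log(r_T/r),&\alpha<1,\\ T^{-1}r^{2-2d},&\alpha=1.\end{cases}
\]
\item If $\beta>0$ and $cr_T\le r\le cT^{-1/2}$, then $I_p(T,r)\asymp(Tr^2)^{-d/\beta}$.
\item If $\beta=0$ and $cr_T\le r\le c(\log T/T)^{1/2}$, then
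\[
C^{-1}T^{d/2}\eup^{-CTr^2}\le I_p(T,r)\le CT^{d/2}\eup^{-Tr^2/C}.
\]
\end{enumerate}
The lower bounds for $I_p$ remain true for every initial distribution.
\end{theorem}

Thus there is a transition at $r_T$. Above it, the path has to suppress the fluctuations of its low Fourier modes, and pays a constant for each mode. Below it, the path has to visit more of the manifold than it normally does. A jump process does this by making extra jumps, and a diffusion by moving ballistically. The next three theorems give exact asymptotics.

Let $n_p(r)$ be the least number of atoms of a probability measure $\nu$ with $\Ww_p(\nu,\mu)\le r$. By Zador's theorem on manifolds \cite{Kl}, the limit
\[
\mathsf Q_p=\lim_{r\to0}r^dn_p(r)
\]
exists in $(0,\infty)$.

\begin{theorem}[Quantization regime]\label{T2}
Let $\alpha<1$, $d>2\alpha$ and $1\le p<\infty$. As $r/r_T\to0$, uniformly in $T\ge1$ and $x\in M$,
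\[
-\log\Pp^x\big(\Ww_p(\mu_T,\mu)\le r\big)\sim(d-2\alpha)\,\mathsf Q_p\,r^{-d}\log(r_T/r).
\]
\end{theorem}

In the two critical cases of the next theorem, $\Ee^\mu\Ww_2^2(\mu_T,\mu)\sim2\omega\log T/T$ by \cite[Theorem 1.1]{TWZ} and \cite[Theorem 1.3]{SW}.

\begin{theorem}[Critical dimension]\label{T3}
Let $(\alpha,d)=(1,4)$, or let $(\alpha,d)=(1/2,3)$ and $Z=0$. For every $\theta\in(0,1)$, as $T\to\infty$,
\[
\Pp^\mu\Big(\Ww_2^2(\mu_T,\mu)\le\theta\,\frac{2\omega\log T}{T}\Big)=\exp\Big(-T^{(1-\theta)d/2+o(1)}\Big).
\]
\end{theorem}

For $\beta>0$, put
\[
b=\frac d{2+2\alpha}\in(0,1),\qquad
\mathsf A=\frac{4^b\pi\omega}{d\sin(\pi b)},\qquad
\mathsf K=(1-b)\,b^{\frac b{1-b}}\mathsf A^{\frac1{1-b}} .
\]

\begin{theorem}[Gaussian regime and Chung's law]\label{T4}
Let $\beta>0$, and let $\alpha>1/2$ or $Z=0$. There is $\delta_0>0$ such that, uniformly in $x\in M$,
\begin{equation}\label{gauss}
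-\log\Pp^x\big(T\,\Ww_2^2(\mu_T,\mu)\le z\big)\sim\mathsf K z^{-d/\beta}
\qquad\text{as }z\to0\text{ with }z\ge T^{-\delta_0}.
\end{equation}
For every initial distribution,
\begin{equation}\label{chung}
\liminf_{T\to\infty}\,T(\log\log T)^{\beta/d}\,\Ww_2^2(\mu_T,\mu)=\mathsf K^{\beta/d}\qquad\text{almost surely}.
\end{equation}
\end{theorem}

For a diffusion on a surface, \eqref{chung} reads $\liminf T\log\log T\;\Ww_2^2(\mu_T,\mu)=\Vol(M)^2/64$. The limit of $T\,\Ee\Ww_2^2$ involves the whole spectrum and the drift \cite{WZ,Wa}, whereas this constant depends only on the volume.

The condition $d>1+\alpha$ in Theorem~\ref{T1} excludes exactly $d=1$ and diffusions on surfaces. For these we have matching bounds only in the ranges of Theorems~\ref{T2} and~\ref{T4}. We also do not prove that \eqref{gauss} holds all the way down to the scale $r_T$.

\medskip
For $r\gg r_T$, the event $\{\Ww_p\le r\}$ constrains up to $r_T^{-d}$ Fourier modes. This is many more than the number $T$ of mixing times, so that a central limit theorem in time is not enough. Proposition~\ref{P1} replaces it by an inequality for the spatial distribution of the fluctuations at one scale. For the opposite bounds we make the path repel its own past (Proposition~\ref{P2}). That self-repelling processes have explicit Gaussian invariant measures is due to \cite{TTV,HTV,BG}. We use this fact to construct a change of measure with a computable entropy. The repulsion is antisymmetric under time reversal, like the drift $Z$. Therefore the Bernstein inequality of \cite{SW}, which rests on \cite{Wu} and sees only the symmetric part of the generator, survives the change of measure. We prove this by the forward--backward argument of \cite{LZ}.

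The linearization of $\Ww_p$ comes from \cite{AST,Le,Pe}. The constant $\mathsf K$ results from the classical computation of Gaussian small balls in Hilbert space, see \cite{LS}. A lower tail of the same shape as in Theorem~\ref{T3} is known for planar cover times \cite{CGPV}.

\begin{notation}
Constants $c,C>0$ may change from line to line. They depend on $M,V,Z,\alpha,p$ and on parameters that have been fixed, but not on $T$, $r$, the smoothing times or the starting point. We write $f\asymp g$ if $cg\le f\le Cg$. The positive eigenvalues of $A$ are $\lambda_1\le\lambda_2\le\dots$, with real orthonormal eigenfunctions $\phi_i$. Powers of $A$ vanish on constants. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|f\|_{H^a}=\|A^{a/2}f\|_2$. The semigroup $P_s=\eup^{sL}$ has kernel $p_s$ with respect to $\mu$, and $P_s\nu=\int p_s(x,\cdot)\,\nu(\dd x)$. Finally,
\[
v(s)=s^{\alpha-d/2}/T,\qquad\text{so that}\qquad sv(s)=s^{\beta/2}/T\quad\text{and}\quad v(r_T^2)=1 .
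\]
\end{notation}

\section{Two deviation inequalities}

We first collect some standard estimates. For $0<s\le1$,
\begin{equation}\label{heat}
|\nabla_x^kp_s(x,y)|\le Cs^{-(d+k)/2}\eup^{-\rho(x,y)^2/(Cs)},
\end{equation}
and $p_s(x,y)\ge cs^{-d/2}$ if $\rho(x,y)^2\le s$. For $s\ge1$ we have $p_s\ge c$, and $p_s-1$ decays exponentially with all its derivatives. For $a\in(0,1)$ we have $A^a=\Gamma(1-a)^{-1}\int_0^\infty t^{-a}AP_t\,\dd t$. Hence, for $a,s\in(0,1]$,
\begin{equation}\label{frac}
|\nabla_x^kA^ap_s(x,y)|\le C\big(\sqrt s+\rho(x,y)\big)^{-d-k-2a}.
\end{equation}
By \eqref{H}, the same bound with $a=\alpha$ holds for $\nabla^k_x\Lcal_xp_s(x,y)$. The local Weyl law gives, for $a>-d/2$ and uniformly in $y\in M$ and $s\in(0,2]$,
\begin{equation}\label{weyl}
\sum_i\lambda_i^a\eup^{-s\lambda_i}\phi_i(y)^2\asymp s^{-a-d/2},\qquad
\sum_i\lambda_i^a\eup^{-s\lambda_i}\sim\frac{\omega\,\Gamma(a+d/2)}{s^{a+d/2}}\quad(s\to0).
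\end{equation}

We need three inequalities for a probability measure $\nu$. First, $\Ww_p(f\mu,\mu)\le p\|\nabla A^{-1}f\|_p$ for a probability density $f$, see \cite{Le}. Together with \eqref{heat} and the boundedness of the Riesz transform, this gives
\begin{equation}\label{W1}
\Ww_p(\nu,\mu)\le C\sqrt s+C\|A^{-1/2}P_s\nu\|_p,\qquad p\ge2,\ 0<s\le1 .
\end{equation}
Second, let $f$ be a smooth positive density and $g=A^{-1}f$. The Benamou--Brenier formula bounds $\Ww_2(f\mu,\mu)$ by $\int_0^1\|(1-t+tf)^{-1/2}\nabla g\|_2\,\dd t$, as in \cite{AST}. So, for $\eta\in(0,1)$,
\begin{equation}\label{W2}
\Ww_2(f\mu,\mu)\le(1-\eta)^{-1/2}\|\nabla g\|_2+2\|\mathbf 1_{\{f<1-\eta\}}\nabla g\|_2 .
\end{equation}
Third, Taylor's formula along the geodesics of an optimal coupling gives, for every smooth $g$,
\begin{equation}\label{W3}
\nu(g)-\mu(g)\le\|\nabla g\|_2\,\Ww_2(\nu,\mu)+\tfrac12\|\nabla^2g\|_\infty\,\Ww_2^2(\nu,\mu).
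\end{equation}

For $\alpha<1$ we have $A^\alpha=\int_0^\infty(1-P_t)\,\mathfrak n(\dd t)$ with $\mathfrak n(\dd t)=\alpha\Gamma(1-\alpha)^{-1}t^{-1-\alpha}\dd t$. The jump kernel of $X$ is $\int_0^\infty p_t\,\mathfrak n(\dd t)$, and \eqref{heat} implies
\begin{equation}\label{levy}
\int_0^\infty\!\!\int_M\Big(1\wedge\frac{\rho(x,x')^2}s\Big)p_t(x,x')\,\mu(\dd x')\,\mathfrak n(\dd t)\le Cs^{-\alpha}.
\end{equation}

\subsection*{Fluctuations at one scale}

For $s\in(0,1]$ and $y\in M$, put $u_y=p_s(\cdot,y)$ and
\[
\varsigma_s(y)^2=2T\|u_y\|_{H^\alpha}^2,\qquad
N_s(y)=-\frac{T\mu_T(\Lcal u_y)}{\varsigma_s(y)},\qquad
\varrho_s=\frac{\varsigma_s^2\,\mu}{\mu(\varsigma_s^2)} .
\]
By \eqref{weyl},
\begin{equation}\label{sigma}
\varsigma_s(y)^2\asymp Ts^{-\alpha-d/2}=s^{-d}/v(s).
\end{equation}
In particular, the probability measure $\varrho_s$ is comparable to $\mu$. The next result says that it is very unlikely for the values of $N_s$ to be more concentrated near zero than a standard Gaussian.

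\begin{proposition}\label{P1}
For $\vartheta,\eta\in(0,1]$ there is $c>0$ with the following property. If $s\in(0,1]$, $v(s)\le c$ and $r\le c\sqrt s$, then for every $x\in M$
\[
\Pp^x\Big(\Ww_1(\mu_T,\mu)\le r,\ \int_M\cos(\vartheta N_s)\,\dd\varrho_s\ge\eup^{-\vartheta^2/2}+\eta\Big)\le\exp(-cs^{-d/2}).
\]
\end{proposition}

\begin{proof}
Write $v=v(s)$ and $\Upsilon(u)=\Lcal u^2-2u\Lcal u=2uA^\alpha u-A^\alpha u^2$. Consider the martingales
\[
m_t(y)=\frac\vartheta{\varsigma_s(y)}\Big(u_y(X_t)-u_y(X_0)-\int_0^t\Lcal u_y(X_{t'})\,\dd t'\Big).
\]
Their predictable brackets are $B_t(y)=\vartheta^2\varsigma_s(y)^{-2}\int_0^t\Upsilon(u_y)(X_{t'})\,\dd t'$. By \eqref{heat} and \eqref{sigma}, the jumps of $m(y)$ are at most $C\sqrt v$. Since $\int u_y(x)\,\mu(\dd y)=1$, also
\begin{equation}\label{bdry}
\int_M|m_T-\vartheta N_s|\,\dd\varrho_s\le C\sqrt v .
\end{equation}

\step{Step 1: The brackets at time $T$.}
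Let $|\chi|\le1$. We claim that the function $x\mapsto\int\chi(y)\Upsilon(u_y)(x)\,\mu(\dd y)$ has Lipschitz constant at most $Cs^{-\alpha-(d+1)/2}$. For the term $2u_yA^\alpha u_y$ this follows from \eqref{heat} and \eqref{frac}. The other term is $-A^\alpha F$, where $F=\int\chi(y)u_y^2\,\mu(\dd y)$ satisfies $\|\nabla^kF\|_\infty\le Cs^{-(d+k)/2}$. This settles the case $\alpha=1$. For $\alpha<1$, integrate
\[
\|\nabla(F-P_tF)\|_\infty\le C\min\{\|\nabla F\|_\infty,\,t\|\nabla LF\|_\infty\}\le Cs^{-(d+1)/2}(1\wedge t/s)
\]
against $\mathfrak n(\dd t)$. The claim follows.

Now $T\mu(\Upsilon(u_y))=\varsigma_s(y)^2$. Choosing $\chi$ to be the sign of $B_T-\vartheta^2$ and using Kantorovich duality, we get
\begin{equation}\label{bracket}
\int_M|B_T-\vartheta^2|\,\dd\varrho_s\le Cs^{-1/2}\,\Ww_1(\mu_T,\mu).
\end{equation}

\step{Step 2: A spatial average of martingales.}
Let $H_t(y)$ be the process $\eup^{B_t(y)/2}\cos m_t(y)$, stopped when the continuous process $B(y)$ reaches $2$. In It\^o's formula the second order term cancels the term coming from $\eup^{B/2}$. The third order remainder has a compensator bounded by $C\sqrt v\,B$. Thus
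\[
\int_MH_t\,\dd\varrho_s=1+\mathcal M_t+R_t,\qquad|R_t|\le C\sqrt v,
\]
where $\mathcal M$ is a martingale starting at $0$ and $R$ is continuous.

Let $\alpha<1$. A jump of $X$ from $x$ to $x'$ changes $\mathcal M$ by at most
\[
Cs^{d/2}\sqrt v\int_M|p_s(x,y)-p_s(x',y)|\,\mu(\dd y)\le Cs^{d/2}\sqrt v\,\big(1\wedge\rho(x,x')/\sqrt s\big).
\]
As $\mathcal M$ is purely discontinuous, \eqref{levy} gives $\langle\mathcal M\rangle_T\le CTs^{d-\alpha}v=Cs^{d/2}$. For $\alpha=1$ the martingale is continuous, and the same bound follows from $\int|\nabla_xp_s(x,y)|\,\mu(\dd y)\le Cs^{-1/2}$. In both cases, Freedman's inequality \cite{Fr,DvZ} yields, for $v\le1$,
\begin{equation}\label{freed}
\Pp^x(\mathcal M_T\ge\eta/2)\le\exp(-c\eta^2s^{-d/2}).
\end{equation}

\step{Step 3: Conclusion.}
We have $|H_T-\eup^{\vartheta^2/2}\cos m_T|\le C|B_T-\vartheta^2|$. This is clear if $B_T<2$. Otherwise the left side is bounded and $|B_T-\vartheta^2|\ge1$. On the event in the statement, \eqref{bdry} and \eqref{bracket} therefore give
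\[
\mathcal M_T\ge\eta-C\sqrt v-Cr/\sqrt s\ge\eta/2,
\]
if $c$ is small. Now apply \eqref{freed}.
\end{proof}

\subsection*{A self-repelling change of measure}

For $\alpha<1$ we will modify only finitely many jumps. Given $\kappa\in(0,1/2]$ and $\epsilon\in(0,1]$, let
\begin{equation}\label{marks}
J=\kappa\int_\epsilon^\infty p_t\,\mathfrak n(\dd t),\qquad
j(\lambda)=\kappa\int_\epsilon^\infty(1-\eup^{-t\lambda})\,\mathfrak n(\dd t),\qquad
\Scal=-A^\alpha+j(A).
\end{equation}
The operator $\Scal+Z$ is a bounded perturbation of $\Lcal$ that satisfies the positive maximum principle, so it generates a Feller process. We realize $X$ as this process, interrupted by \emph{marked} jumps with intensity $J(x,y)\,\mu(\dd y)$. They occur at the constant rate $\kappa\mathfrak n(\epsilon,\infty)$. Since $J$ is symmetric, the time reversal of $X$ under $\Pp^\mu$ has the same description, with $-Z$ in place of $Z$.

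For $\alpha=1$ there are no marked jumps, and we put $\Scal=L$ and $j(\lambda)=\lambda$. In all cases
\begin{equation}\label{j}
-\Scal\ge(1-\kappa)A^\alpha,\qquad j(\lambda)\ge c\kappa\,(\lambda\wedge\epsilon^{-1})^\alpha .
\end{equation}

\begin{proposition}\label{P2}
Let $d>1+\alpha$, $\kappa\in(0,1/2]$, $\epsilon\in(0,1]$, $T\ge1$ and $\delta>0$. There is a probability measure $\Qq$ on an extension of the path space with the following properties.
\begin{enumerate}[\upshape(a)]
\item For every event $E$ determined by $(X_t)_{t\le T}$,
\[
-\log\Pp^\mu(E)\le\frac C{\Qq(E)}\Big(1+\frac{\epsilon^{1+\alpha-d}}{\kappa T\delta^2}\Big).
\]
\item For smooth $g$ with $\mu(g)=0$, one has $\Ee_\Qq[\mu_T(g)^2]\le\dfrac{2\|g\|_{H^{-\alpha}}^2}{(1-\kappa)T}$.
\item For $2\le p<\infty$ and $0<s\le\epsilon$,
\[
\big(\Ee_\Qq\|A^{-1/2}P_s\mu_T\|_p^p\big)^{1/p}\le
C\Big[\delta+\Big(\int_s^\epsilon v(t)\,\dd t\Big)^{1/2}+\int_s^\epsilon\frac{v(t)}{\sqrt t}\,\dd t\Big].
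\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: Construction.}
Choose $n$ so large that $\sum_{i>n}\lambda_i^{-1/2}\eup^{-\epsilon\lambda_i}\|\phi_i\|_\infty^2\le\delta$. Define $a_i>0$ by
\begin{equation}\label{ai}
a_i^{-1}=T^2\delta^2\epsilon^{(d-1-\alpha)/2}\,\lambda_i^{(1-\alpha)/2}\eup^{\epsilon\lambda_i}.
\end{equation}
Let $\xi_0\in\mathbb R^n$ be independent of $X$, with density $\mathsf g(\xi)\propto\exp(-\frac12\sum_ia_i\xi_i^2)$. Put
\[
\xi_{t,i}=\xi_{0,i}+\int_0^t\phi_i(X_{t'})\,\dd t',\qquad
U_t=\sum_{i\le n}\frac{a_i\xi_{t,i}}{j(\lambda_i)}\,\phi_i .
\]
For $\alpha<1$, multiply the intensity of a marked jump from $x$ to $y$ by $1+(U_t(x)-U_t(y))_+$. For $\alpha=1$, add the drift $-\nabla U_t$. The Girsanov density $D_T$ is given for $\alpha<1$ by
\begin{align*}
\log D_T={}&\sum_{t\le T\text{ marked}}\log\big(1+(U_t(X_{t-})-U_t(X_t))_+\big)\\
&-\int_0^T\!\!\int_M(U_t(X_t)-U_t(y))_+J(X_t,y)\,\mu(\dd y)\,\dd t .
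\end{align*}
For $\alpha=1$, It\^o's formula turns it into
\[
\log D_T=\frac{U_0(X_0)-U_T(X_T)}2+\int_0^T\Big(\frac{\partial_tU_t+LU_t+ZU_t}2-\frac{|\nabla U_t|^2}4\Big)(X_t)\,\dd t .
\]
Given $\xi_0$, all coefficients are bounded on $[0,T]$, so $D$ is a martingale. We define
\[
\Qq=D_T\,\mathsf g(\xi_0)\,\dd\xi_0\,\dd\Pp^\mu .
\]

\step{Step 2: Time reversal.}
Let $X_t^\circ=X_{(T-t)-}$ and $\xi_t^\circ=-\xi_{T-t}$. Then $\xi^\circ$ is built from $\xi_0^\circ$ and $X^\circ$ by the same rule as before, and $U_t^\circ=-U_{T-t}$. Let $D_T^\circ$ be the density of Step~1, computed for the reversed objects and the drift $-Z$.

For $\alpha<1$, the sum over marked jumps is unchanged, and the positive part in the integral becomes the negative part. For $\alpha=1$, the term $LU_t$ changes sign and all other terms are unchanged. In both cases
\[
\log\frac{D_T}{D_T^\circ}=-\int_0^T(j(A)U_t)(X_t)\,\dd t
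=-\sum_{i\le n}a_i\int_0^T\xi_{t,i}\,\dd\xi_{t,i}=\log\frac{\mathsf g(\xi_T)}{\mathsf g(\xi_0)} .
\]
So $\mathsf g(\xi_0)D_T=\mathsf g(\xi_0^\circ)D_T^\circ$. For a fixed path, the map $\xi_0\mapsto\xi_0^\circ$ preserves Lebesgue measure. Hence the law of $(X^\circ,\xi^\circ)$ under $\Qq$ is the measure constructed in Step~1 with $-Z$ in place of $Z$. In particular $(X_T,\xi_T)$ has law $\mu\otimes\mathsf g$. The same argument on $[0,t]$ shows that
\begin{equation}\label{stat}
(X_t,\xi_t)\text{ has law }\mu\otimes\mathsf g\text{ under }\Qq,\qquad0\le t\le T.
\end{equation}

\step{Step 3: Entropy.}
For $\alpha<1$ we use $(1+x)\log(1+x)-x\le x^2/2$ for $x\ge0$. For $\alpha=1$ the entropy rate is $|\nabla U_t(X_t)|^2/4$. With \eqref{stat}, both cases give
\[
\Ee_\Qq\log D_T\le\frac T2\,\Ee\,\mu\big(U_0\,j(A)U_0\big)=\frac T2\sum_{i\le n}\frac{a_i}{j(\lambda_i)} .
\]
By \eqref{j}, \eqref{ai} and \eqref{weyl}, the right side is at most
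\[
\frac{C\epsilon^{(1+\alpha-d)/2}}{\kappa T\delta^2}\sum_i\eup^{-\epsilon\lambda_i}\lambda_i^{(\alpha-1)/2}(\lambda_i^{-\alpha}+\epsilon^\alpha)
\le\frac{C\epsilon^{1+\alpha-d}}{\kappa T\delta^2}.
\]
Here we used $d>1+\alpha$. Since $-\Qq(E)\log\Pp^\mu(E)\le\Ee_\Qq\log D_T+\log2$, this proves (a).

\step{Step 4: A Bernstein inequality under $\Qq$.}
Let $h>0$ be smooth. For $\alpha<1$ put
\[
\mathcal E_t=\frac{h(X_t)}{h(X_0)}\prod_{t'\le t\text{ marked}}\frac{h(X_{t'-})}{h(X_{t'})}\,
\exp\Big(-\int_0^t\frac{(\Scal+Z)h}h(X_{t'})\,\dd t'\Big).
\]
This is a positive local martingale under $\Qq$, because only the marked jumps were modified. For $\alpha=1$ the same is true if we omit the product and replace $Z$ by $Z-\nabla U_{t'}$. Let $\mathcal E^\circ$ be the corresponding process for the reversed path. By Step~2, both $\mathcal E_T$ and $\mathcal E_T^\circ$ have expectation at most $1$. In their product the drifts and the ratios of $h$ cancel, so
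\[
\Ee_\Qq\exp\Big(-\int_0^T\frac{\Scal h}h(X_t)\,\dd t\Big)=\Ee_\Qq\sqrt{\mathcal E_T\mathcal E_T^\circ}\le1 .
\]
Take for $h$ the ground state of $\Scal+g$, which is smooth by ellipticity and positive by irreducibility. We obtain
\[
\Ee_\Qq\,\eup^{T\mu_T(g)}\le\eup^{T\Lambda(g)},\qquad
\Lambda(g)=\sup_{\mu(h^2)=1}\{\mu(gh^2)+\mu(h\Scal h)\}.
\]

We bound $\Lambda(g)$ as in \cite[Proposition 2.2]{SW}. Let $\mu(g)=0$ and $\hat h=h-\mu(h)$. Since $d>2\alpha$, the inequalities of H\"older and Sobolev give
\[
\mu(gh^2)=2\mu(h)\mu(g\hat h)+\mu(g\hat h^2)\le2\|g\|_{H^{-\alpha}}\|h\|_{H^\alpha}+C\|g\|_{d/(2\alpha)}\|h\|_{H^\alpha}^2 .
\]
By \eqref{j}, $\Lambda(g)\le\|g\|_{H^{-\alpha}}^2/(1-\kappa-C\|g\|_{d/(2\alpha)})$ whenever the denominator is positive. Apply this to $\pm\theta g$. Letting $\theta\to0$ gives (b). The choice $\theta=c/(\sqrt T\|g\|_{H^{-\alpha}}+\|g\|_{d/(2\alpha)})$ gives
\begin{equation}\label{mom}
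\big(\Ee_\Qq|\mu_T(g)|^p\big)^{1/p}\le C\big(T^{-1/2}\|g\|_{H^{-\alpha}}+T^{-1}\|g\|_{d/(2\alpha)}\big).
\end{equation}

\step{Step 5: Proof of (c).}
Fix $y\in M$. Up to an error of at most $\delta$,
\[
A^{-1/2}P_\epsilon\mu_T(y)=\frac1T\sum_{i\le n}\lambda_i^{-1/2}\eup^{-\epsilon\lambda_i}(\xi_{T,i}-\xi_{0,i})\phi_i(y).
\]
By \eqref{stat}, the right side is a difference of two centred Gaussian variables. By \eqref{ai} and \eqref{weyl}, each has variance at most
\[
\delta^2\epsilon^{(d-1-\alpha)/2}\sum_i\lambda_i^{-(1+\alpha)/2}\eup^{-\epsilon\lambda_i}\phi_i(y)^2\le C\delta^2 .
\]
The remaining part is $A^{-1/2}(P_s-P_\epsilon)\mu_T(y)=\mu_T(g_y)$, where $g_y=\int_s^\epsilon A^{1/2}p_t(\cdot,y)\,\dd t$. By \eqref{frac}, $\|g_y\|_{d/(2\alpha)}\le CT\int_s^\epsilon v(t)t^{-1/2}\dd t$. Moreover,
\begin{equation}\label{elem}
(\eup^{-s\lambda}-\eup^{-\epsilon\lambda})^2\le\eup^{-2s\lambda}-\eup^{-2\epsilon\lambda}=2\lambda\int_s^\epsilon\eup^{-2t\lambda}\,\dd t ,
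\end{equation}
so \eqref{weyl} gives $\|g_y\|_{H^{-\alpha}}^2\le CT\int_s^\epsilon v(t)\,\dd t$. Apply \eqref{mom} and integrate over $y$.
\end{proof}

\section{Small distances -- proof of Theorems~\ref{T1}(i) and~\ref{T2}}

For $r\in(0,1]$ let $\tau_r=\inf\{t:\rho(X_t,X_0)\ge r\}$. Iterate this stopping time, and let $\mathcal N_r$ be the number of iterates up to time $T$. The path on $[0,T]$ lies in $\mathcal N_r+1$ balls of radius $r$. Therefore
\begin{equation}\label{count}
\Ww_p(\mu_T,\mu)\le r\quad\Longrightarrow\quad\mathcal N_{\delta r}\ge n_p((1+\delta)r)-1,\qquad0<\delta\le1 .
\end{equation}

\begin{lemma}\label{exit}
We have $\Pp^x(\tau_r\le t)\le Ctr^{-2\alpha}$, and the same holds for the process generated by $\Scal+Z$. For integers $n\ge1$,
\[
\Pp^x(\mathcal N_r\ge n)\le\Big(\frac{CT}{nr^{2\alpha}}\Big)^n .
\]
If $\alpha=1$, then $\Pp^x(\mathcal N_r\ge n)\le\big(CTk/(nr^2)\big)^{kn}$ for every integer $k\ge1$.
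\end{lemma}

\begin{proof}
Take a smooth $\chi$ with values in $[0,1]$ such that $\chi(x)=0$, $\chi=1$ outside $B(x,r)$, $|\nabla\chi|\le C/r$ and $|\nabla^2\chi|\le C/r^2$. Then $|\chi-P_t\chi|\le1\wedge Ct/r^2$. By \eqref{H}, both $|\Lcal\chi|$ and $|(\Scal+Z)\chi|$ are at most $Cr^{-2\alpha}$. Dynkin's formula gives the first claim.

It follows that $\Ee^x\eup^{-\theta\tau_r}\le C/(\theta r^{2\alpha})$. By the strong Markov property,
\[
\Pp^x(\mathcal N_r\ge n)\le\eup^{\theta T}\big(C/(\theta r^{2\alpha})\big)^n,
\]
and we take $\theta=n/T$. If $\alpha=1$, the paths are continuous, so $\tau_r$ is at least the $k$-th iterate of $\tau_{r/k}$. Hence $\Ee^x\eup^{-\theta\tau_r}\le(Ck^2/(\theta r^2))^k$, and we take $\theta=kn/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $\ell=-\log(Tr^{d-2\alpha})=(d-2\alpha)\log(r_T/r)$. In the limit under consideration, $\ell\to\infty$ and $r\to0$. Fix a small $\delta>0$. In this proof the constants may depend on $\delta$.

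By \eqref{count} and Lemma~\ref{exit},
\[
-\log\Pp^x\big(\Ww_p(\mu_T,\mu)\le r\big)\ge\big(n_p((1+\delta)r)-1\big)(\ell-C).
\]
This gives one half of the theorem. For the other half, we make the path visit the atoms of a nearly optimal quantizer one after another.

\step{Step 1: A quantizer with comparable masses.}
Let $n=n_p((1-2\delta)r)\asymp r^{-d}$. Choose random points $Y\sim\mu$ and $\hat Y$ such that $\hat Y$ takes $n$ values and $\|\rho(Y,\hat Y)\|_{L^p}\le(1-2\delta)r$. Take a maximal $Kr$-separated set, with $K$ so large that it has at most $\delta n$ points. Its Voronoi cells have diameter at most $2Kr$ and mass at least $cr^d$.

Let $\delta'\in(0,1/2)$. We replace $\hat Y$ by the centre of the cell of $Y$ in two situations: when the value of $\hat Y$ has probability less than $\delta'/n$, and on an independent event of probability $\delta'$. This increases the $L^p$ distance by at most $(2\delta')^{1/p}Kr$, which is less than $\delta r$ for small $\delta'$. All masses are now at least $cr^d$. Finally, split each atom of mass $m$ into $\lceil m\delta n\rceil$ equal copies. We obtain $\nu=\sum_{k=1}^{n'}m_k\delta_{x_k}$ with
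\[
n'\le(1+2\delta)n,\qquad cr^d\le m_k\le Cr^d,\qquad\Ww_p(\nu,\mu)\le(1-\delta)r .
\]
Put $x_0=x$ and $\rho_k=\rho(x_{k-1},x_k)$. We can order the points so that $\sum_k\rho_k\le Cr^{1-d}$: walk around a spanning tree of an $r$-net, and make a detour of length at most $2r$ to each point.

\step{Step 2: The event.}
Use the marked jumps \eqref{marks} with $\kappa=1/2$ and $\epsilon=r^2$. Their total rate is at most $Cr^{-2\alpha}$, and $J(y,y')\ge c(r+\rho(y,y'))^{-d-2\alpha}$. For a small constant $\delta''>0$ put
\[
t_k=T\sum_{i\le k}m_i,\qquad w_k=\delta''Tr^d(1+\rho_k/r)^{-p}\le Tm_k/2 .
\]
Let $E$ be the event that:
\begin{itemize}
\item there are exactly $n'$ marked jumps in $[0,T]$;
\item the $k$-th of them occurs in $[t_{k-1},t_{k-1}+w_k]$ and lands in $B(x_k,\delta r/4)$;
\item on each of the $n'+1$ intervals determined by these jumps, the process stays within $\delta r/4$ of its initial position.
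\end{itemize}
On $E$, for $t\in[t_{k-1},t_k)$, the point $X_t$ is within $\delta r/2$ of $x_k$, except during a time at most $w_k$, when it is within $\delta r/2$ of $x_{k-1}$. For small $\delta''$ this gives
\[
\Ww_p(\mu_T,\nu)\le\frac{\delta r}2+\Big(\sum_k\frac{w_k}T\rho_k^p\Big)^{1/p}\le\delta r .
\]
Hence $\Ww_p(\mu_T,\mu)\le r$ on $E$.

\step{Step 3: Its probability.}
Each of the $n'+1$ intervals has length at most $CTr^d=C\eup^{-\ell}r^{2\alpha}$. By Lemma~\ref{exit}, for large $\ell$ each confinement has conditional probability at least $1/2$. Therefore
\begin{align*}
\Pp^x(E)&\ge\tfrac12\eup^{-CTr^{-2\alpha}}\prod_{k=1}^{n'}c\,w_kr^d(r+\rho_k)^{-d-2\alpha}\\
&\ge\eup^{-Cr^{-d}}\prod_{k=1}^{n'}c\,\eup^{-\ell}(1+\rho_k/r)^{-p-d-2\alpha}\ge\exp(-n'\ell-Cr^{-d}).
\end{align*}
The last step uses $\sum_k\log(1+\rho_k/r)\le Cr^{-d}$. Let $\ell\to\infty$ and then $\delta\to0$.
\end{proof}

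\begin{proof}[Proof of Theorem~\ref{T1}\,(i)]
For $\alpha<1$ this follows from Theorem~\ref{T2}. Let $\alpha=1$, so that $d\ge3$.

By \eqref{count} with $\delta=1$, the event $\{\Ww_p(\mu_T,\mu)\le r\}$ implies $\mathcal N_r\ge n$ for an integer $n\asymp r^{-d}$. Take $k=\lfloor nr^2/(\eup CT)\rfloor$ in Lemma~\ref{exit}. If $r\le cr_T$, then $k\ge1$, and the probability is at most $\eup^{-kn}\le\exp(-cr^{2-2d}/T)$.

For the converse we may assume $p\ge2$. Apply Proposition~\ref{P2} with $\kappa=1/2$, $s=\epsilon=r^2$ and $\delta=r$. By \eqref{W1} and (c), $\Qq(\Ww_p(\mu_T,\mu)\le C_1r)\ge1/2$ for some constant $C_1\ge1$. Then (a) gives $I_p(T,C_1r)\le C(1+r^{2-2d}/T)$. Replace $r$ by $r/C_1$.
\end{proof}

\section{Larger distances -- proof of Theorem~\ref{T1}(ii) and (iii)}

The function $I_p(T,\cdot)$ is decreasing, and all the asserted bounds have order $r_T^{-d}$ when $r\asymp r_T$. In view of part (i), it is enough to consider $r\ge Cr_T$ with a large $C$. We may take $p\ge2$ for the upper bounds on $I_p$, and $p=1$ for the lower bounds.

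\begin{proof}[Proof of the upper bounds for $I_p$]
We use Proposition~\ref{P2} with $\kappa=1/2$, $\delta=r$ and $s=r_T^2$.

\step{Case 1: $\beta>0$ and $r_T\le r\le T^{-1/2}$.}
Take $\epsilon=(Tr^2)^{2/\beta}\in[s,1]$. Since $v\le1$ on $[s,\epsilon]$,
\[
\int_s^\epsilon v(t)\,\dd t\le\frac{C\epsilon^{\beta/2}}T=Cr^2,\qquad
\int_s^\epsilon\frac{v(t)}{\sqrt t}\,\dd t\le\int_0^\epsilon\sqrt{\frac{v(t)}t}\,\dd t\le Cr .
\]

\step{Case 2: $\beta=0$ and $1\le Tr^2\le\log T$.}
Now $s=1/T$ and $v(t)=1/(Tt)$. Take $\epsilon=\eup^{Tr^2}/T$. The first integral equals $r^2$, and the second is at most $2T^{-1/2}\le2r$.

\medskip
In both cases, \eqref{W1} and (c) give $\Qq(\Ww_p(\mu_T,\mu)\le C_1r)\ge1/2$. Also $\epsilon^{1+\alpha-d}/(Tr^2)\le\epsilon^{-d/2}$. By (a), $I_p(T,C_1r)\le C\epsilon^{-d/2}$. Replacing $r$ by $r/C_1$ gives both upper bounds.
\end{proof}

In the critical dimension, many scales contribute to $\Ww_1$. We add them up with the following lemma.

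\begin{lemma}\label{weak}
For a probability measure $\nu$ let
\[
\mathfrak S_\nu(y)^2=\int_0^1\big|s^{\alpha+1/2}\,\nu(\Lcal p_s(\cdot,y))\big|^2\,\frac{\dd s}s .
\]
Then $\mu(\mathfrak S_\nu>t)\le C\,\Ww_1(\nu,\mu)/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Integration along the geodesics of an optimal coupling gives a vector measure $F$ with $|F|(M)\le\Ww_1(\nu,\mu)$ and $\nu(f)-\mu(f)=\int\nabla f\cdot\dd F$. Since $\mu(\Lcal f)=0$, we have $\mathfrak S_\nu(y)=\|\int\mathcal K(x,y)\cdot F(\dd x)\|_{\mathcal H}$, where
\[
\mathcal H=L^2((0,1],\dd s/s),\qquad\mathcal K(x,y)=\big(s^{\alpha+1/2}\nabla_x\Lcal_xp_s(x,y)\big)_s .
\]
By \eqref{frac}, $\|\mathcal K\|_{\mathcal H}\le C\rho^{-d}$ and $\|\nabla_x\mathcal K\|_{\mathcal H}\le C\rho^{-d-1}$. The operator with kernel $\mathcal K$ is bounded on $L^2$. Indeed, for a square integrable vector field $F$, the spectral theorem gives
\[
\int_0^\infty s^{2\alpha}\|P_s\Lcal^*\nabla^*F\|_2^2\,\dd s=C\|\Lcal^*\nabla^*F\|_{H^{-1-2\alpha}}^2\le C\|F\|_2^2 .
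\]
By the Calder\'on--Zygmund theorem \cite{CW}, in its Hilbert-valued form, the operator has weak type $(1,1)$. To pass to measures $F$, restrict to $s\ge s_0>0$, where the kernel is smooth, approximate $F$ by vector fields, and let $s_0\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds for $I_p$]
The argument applies to every starting point $x$.

\step{Case 1: $\beta>0$.}
By \eqref{frac}, $\Lcal P_s\chi$ has Lipschitz constant at most $Cs^{-\alpha-1/2}$ if $|\chi|\le1$. Kantorovich duality and \eqref{sigma} give
\[
\int_M|N_s|\,\dd\varrho_s\le\frac{C\,\Ww_1(\mu_T,\mu)}{\sqrt{sv(s)}} .
\]
Take $s=(KTr^2)^{2/\beta}$, so that $sv(s)=Kr^2$. For a large constant $K$, the event $\{\Ww_1(\mu_T,\mu)\le r\}$ then implies $\int\cos N_s\,\dd\varrho_s\ge0.9>\eup^{-1/2}$. If $Cr_T\le r\le cT^{-1/2}$, then $s\le1$, and $v(s)$ and $r^2/s=v(s)/K$ are as small as we wish. Proposition~\ref{P1} gives
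\[
\Pp^x(\Ww_1(\mu_T,\mu)\le r)\le\exp(-cs^{-d/2})\le\exp\big(-c(Tr^2)^{-d/\beta}\big).
\]

\step{Case 2: $\beta=0$.}
Put $z=Tr^2\ge1$ and $\Ical=[Kr^2,Kr^2\eup^{Kz}]$, with a large constant $K$. If $z\le c\log T$ with $c=c(K)$, then $\Ical\subset(0,T^{-1/2}]$. For $s\in\Ical$ we have $v(s)\le1/K$ and $r^2/s\le1/K$.

Call $s\in\Ical$ \emph{bad} if $\int\cos N_s\,\dd\varrho_s\ge0.9$. Let $\mathcal B$ be the event that the bad scales have $\dd s/s$-measure at least $1$. By Proposition~\ref{P1}, Fubini's theorem and Markov's inequality,
\begin{equation}\label{bad}
\Pp^x\big(\Ww_1(\mu_T,\mu)\le r,\ \mathcal B\big)\le Kz\exp\big(-c(Kr^2\eup^{Kz})^{-d/2}\big)\le\exp\big(-cT^{d/2}\eup^{-Kdz}\big).
\end{equation}

It remains to show that $\Ww_1(\mu_T,\mu)>r$ outside $\mathcal B$. Since $N^2\wedge4\ge2(1-\cos N)$, every scale that is not bad satisfies $\mu(N_s^2\wedge4)\ge c_1$. Here and below, $c_1,c_2,\dots$ do not depend on $K$. Outside $\mathcal B$, the function $\int_\Ical(N_s^2\wedge4)\,\dd s/s$ therefore has mean at least $c_1(Kz-1)$. It is bounded by $4Kz$, so it exceeds $c_2Kz$ on a set of measure at least $c_2$.

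By \eqref{sigma}, $s^{\alpha+1/2}\varsigma_s/T\asymp\sqrt{sv(s)}=T^{-1/2}$. Hence $\mathfrak S_{\mu_T}>c_3\sqrt{Kz/T}=c_3\sqrt K\,r$ on that set. Lemma~\ref{weak} gives $\Ww_1(\mu_T,\mu)\ge c_4\sqrt K\,r$, which exceeds $r$ for large $K$. This completes the proof of Theorem~\ref{T1}.
\end{proof}

\section{The critical exponent -- proof of Theorem~\ref{T3}}

In this section $d=2+2\alpha$, $v(s)=1/(Ts)$ and $r^2=2\omega\theta\log T/T$. We have to show that $\log I_2(T,r)/\log T\to(1-\theta)d/2$.

\begin{proof}[Proof of the upper bound for $I_2$]
Fix $\theta'\in(0,\theta)$, and choose $\kappa$ so small that $\theta''=\theta'/(1-\kappa)<\theta$. Apply Proposition~\ref{P2} with
\[
\epsilon=T^{\theta'-1},\qquad\delta=T^{-1/2}.
\]
Let $s=\sqrt{\log T}/T$, $f=P_s\mu_T$ and $g=A^{-1}f$. By (b), \eqref{elem} and \eqref{weyl},
\begin{align*}
\Ee_\Qq\|A^{-1/2}(P_s-P_\epsilon)\mu_T\|_2^2
&\le\frac4{(1-\kappa)T}\int_s^\epsilon\sum_i\lambda_i^{-\alpha}\eup^{-2t\lambda_i}\,\dd t\\
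&=(\theta''+o(1))\frac{2\omega\log T}T .
\end{align*}
By (c), $\Ee_\Qq\|A^{-1/2}P_\epsilon\mu_T\|_2^2\le C/T$. Hence $\Ee_\Qq\|\nabla g\|_2^2\le(\theta''/\theta+o(1))r^2$.

Next, (c) and the boundedness of the Riesz transform give $\Ee_\Qq\|\nabla g\|_4^4\le Cr^4$. Also, (b) gives $\Ee_\Qq\|f-1\|_2^2\le Cv(s)\to0$. By the Cauchy--Schwarz inequality, $\Ee_\Qq\|\mathbf 1_{\{f<1-\eta\}}\nabla g\|_2^2=o(r^2)$ for every $\eta>0$. Finally $\Ww_2^2(\mu_T,f\mu)\le Cs=o(r^2)$. So \eqref{W2} yields
\[
\Ee_\Qq\Ww_2^2(\mu_T,\mu)\le(\theta''/\theta+o(1))\,r^2 .
\]
By Markov's inequality, $\Qq(\Ww_2(\mu_T,\mu)\le r)$ stays away from zero. Now (a) gives $I_2(T,r)\le CT^{(1-\theta')d/2}$, and we let $\theta'\uparrow\theta$.
\end{proof}

For the converse, we cannot assume that the smoothed empirical density is uniformly close to $1$, since this fails with a probability much larger than the one we want to estimate. Instead we truncate the test function at each scale, so that its Hessian is small for every path.

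\begin{proof}[Proof of the lower bound for $I_2$]
Fix $\delta>0$ with $\theta+2\delta<1$, and let $\Ical=[T^{\delta-1},T^{\theta+2\delta-1}]$. Choose first $\vartheta$ and then $\eta$ so small that
\[
q:=2\vartheta^{-2}(1-\eup^{-\vartheta^2/2}-2\eta)\qquad\text{satisfies}\qquad q(\theta+\delta)>\theta .
\]
Call $s\in\Ical$ bad if $\int\cos(\vartheta N_s)\,\dd\varrho_s\ge\eup^{-\vartheta^2/2}+\eta$, and define $\mathcal B$ as before. As in \eqref{bad},
\[
\Pp^\mu\big(\Ww_2(\mu_T,\mu)\le r,\ \mathcal B\big)\le\exp\big(-cT^{(1-\theta-2\delta)d/2}\big).
\]
Since $\delta$ is arbitrary, it suffices to derive a contradiction, for large $T$, from the assumption that $\Ww_2(\mu_T,\mu)\le r$ and $\mathcal B$ does not occur.

\step{Step 1: Truncated coefficients.}
Put $G_s=A^\alpha P_s\mu_T$ and $\tilde N_s=TG_s/\varsigma_s$. If $Z=0$, then $\tilde N_s=N_s$. If $(\alpha,d)=(1,4)$, we use that $ZP_s\chi$ has mean zero and Lipschitz constant at most $C/s$ for $|\chi|\le1$. With \eqref{sigma}, this gives $\|\tilde N_s-N_s\|_1\le Cr\sqrt{Ts}$, which tends to zero uniformly on $\Ical$. Let
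\[
\chi_s=\operatorname{sgn}(G_s)\min\Big\{|G_s|,\frac{2\varsigma_s}{\vartheta T}\Big\}.
\]
Then $\chi_sG_s\ge\chi_s^2\ge2\vartheta^{-2}(1-\cos(\vartheta\tilde N_s))\,\varsigma_s^2/T^2$. If $s$ is not bad, it follows that $\|\chi_s\|_2^2\ge q\,\mu(\varsigma_s^2)/T^2$.

Let $\varpi(\dd s)=2^{1+2\alpha}\Gamma(1+2\alpha)^{-1}s^{2\alpha}\,\dd s$, so that
\begin{equation}\label{cald}
\int_0^\infty\lambda^{2\alpha}\eup^{-2s\lambda}\,\varpi(\dd s)=\lambda^{-1}.
\end{equation}
By \eqref{weyl}, $T^{-2}\mu(\varsigma_s^2)\,\varpi(\dd s)=(2\omega+o(1))\,\dd s/(Ts)$ on $\Ical$. The $\dd s/s$-measure of $\Ical$ is $(\theta+\delta)\log T$. Consequently, for some $c_1>0$ and all large $T$,
\begin{equation}\label{S}
S:=\int_\Ical\|\chi_s\|_2^2\,\varpi(\dd s)\ge(1+c_1)r^2 .
\end{equation}

\step{Step 2: The test function.}
Let $g=\int_\Ical A^\alpha P_s\chi_s\,\varpi(\dd s)$. Then $\mu(g)=0$ and
\[
\mu_T(g)=\int_\Ical\mu(\chi_sG_s)\,\varpi(\dd s)\ge S .
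\]
The Cauchy--Schwarz inequality and \eqref{cald}, applied to each eigenfunction coefficient, give $\|\nabla g\|_2^2\le S$. By \eqref{sigma}, $\|\chi_s\|_\infty\le Cs^{-\alpha}\sqrt{v(s)}$. So \eqref{frac} gives
\[
\|\nabla^2g\|_\infty\le C\int_\Ical s^{-1-\alpha}\|\chi_s\|_\infty\,s^{2\alpha}\,\dd s\le C\int_\Ical\sqrt{v(s)}\,\frac{\dd s}s\le CT^{-\delta/2}.
\]
Now \eqref{W3} yields $S\le r\sqrt S+CT^{-\delta/2}r^2$. For large $T$ this contradicts \eqref{S}.
\end{proof}

\section{The Gaussian constant -- proof of Theorem~\ref{T4}}

In this section $\beta>0$, so $d\le3$. Nash's argument uses only the symmetric part of $\Lcal$. Combined with the spectral gap and interpolation, it gives, as in \cite[Section 4]{SW},
\begin{equation}\label{ultra}
\|P_t^\alpha-\mu\|_{L^q\to L^\infty}\le C(1\wedge t)^{-\frac d{2\alpha q}}\eup^{-ct},\qquad1\le q\le\infty .
\end{equation}
We compare $t\,\Ww_2(\mu_t,\mu)$ with the norm of the additive functional
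\[
Y_t=t\sum_i\lambda_i^{-1/2}\mu_t(\phi_i)\,\phi_i .
\]

\begin{lemma}\label{max}
There is $c_1\in(0,1]$ such that, for all $\epsilon\in(0,\infty]$, $T,u>0$ and $x\in M$,
\[
\Pp^x\Big(\sup_{t\le T}\|(1-P_\epsilon)Y_t\|_2>u\sqrt T\,(\epsilon\wedge1)^{c_1}\Big)\le C\eup^{-cu}.
\]
Here $P_\infty Y_t=0$.
\end{lemma}

\begin{proof}
As $\beta>0$, we can choose $q\in(1,\infty)$ with $d-2<d/q<2\alpha$. For $0<s<\epsilon$, the additive functional $Y^s=(P_s-P_\epsilon)Y$ is continuous in $L^2(\mu)$, and
\[
\|Y_t^s\|_2^2=\int_0^t\!\!\int_0^tk(X_{t'},X_{t''})\,\dd t'\dd t'',\qquad
k(x,\cdot)=(P_s-P_\epsilon)\int_s^\epsilon(p_t(x,\cdot)-1)\,\dd t .
\]
The function $k(x,\cdot)$ has mean zero. By \eqref{heat}, $\|k(x,\cdot)\|_q\le C(\epsilon\wedge1)^{2c_1}$, where $2c_1=1-\frac d2(1-\frac1q)>0$. The right side of \eqref{ultra} is integrable in $t$. So the Markov property gives
\[
\sup_{x\in M,\ t\le T}\Ee^x\|Y_t^s\|_2^2\le\sigma^2:=CT(\epsilon\wedge1)^{2c_1}.
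\]
Apply the strong Markov property when $\|Y^s\|_2$ first reaches $4\sigma$. By Chebyshev's inequality,
\[
\tfrac34\,\Pp^x\Big(\sup_{t\le T}\|Y_t^s\|_2\ge4\sigma\Big)\le\Pp^x(\|Y_T^s\|_2\ge2\sigma)\le\tfrac14 .
\]
By iteration and continuity, the level $4m\sigma$ is reached with probability at most $3^{-m}$. Let $s\downarrow0$ and use monotone convergence.
\end{proof}

From now on put
\[
\delta_1=\tfrac1{20},\qquad\delta_2=\tfrac14c_1\delta_1,\qquad\epsilon=T^{-\delta_1}.
\]
Let $\Pi$ be the projection onto $\phi_1,\dots,\phi_n$, where $n=\#\{i:\lambda_i\le1/\epsilon\}\le CT^{3\delta_1/2}$.

\begin{lemma}\label{lin}
For large $T$, outside an event of $\Pp^x$-probability at most $C\exp(-cT^{\delta_2})$, the numbers $t\,\Ww_2(\mu_t,\mu)$, $\|Y_t\|_2$ and $\|\Pi Y_t\|_2$ differ by at most $CT^{1/2-3\delta_2}$ for all $t\in[T/2,T]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{max}, we may assume that for all $t\le T$
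\[
\|Y_t\|_2\le T^{1/2+\delta_2},\qquad\|(1-P_\epsilon)Y_t\|_2\le T^{1/2-3\delta_2}.
\]
Note that $\|(1-\Pi)Y_t\|_2\le2\|(1-P_\epsilon)Y_t\|_2$. Let $f=P_\epsilon\mu_t$ and $g=A^{-1}f=t^{-1}A^{-1/2}P_\epsilon Y_t$. By \eqref{heat},
\[
\|f-1\|_\infty+\|\nabla^2g\|_\infty\le C\epsilon^{-2}\|Y_t\|_2/t\le T^{-1/4}.
\]
So \eqref{W2} and \eqref{W3} give $t\,\Ww_2(f\mu,\mu)=(1+O(T^{-1/4}))\|P_\epsilon Y_t\|_2$. Peyre's inequality \cite{Pe} states that $\Ww_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu')}$. Since $f\ge1/2$, it gives $t\,\Ww_2(\mu_t,f\mu)\le C\|(1-P_\epsilon)Y_t\|_2$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{laplace}
Let $\mathcal Q=\|\Pi Y_T\|_2^2/T$. As $\theta\to\infty$ with $\theta\le T^{\delta_1}$, uniformly in $x$,
\[
-\log\Ee^x\eup^{-\theta\mathcal Q}\sim\mathsf A\theta^b .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to a determinant.}
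Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, and let $h=\sqrt{2\theta/T}\sum_{i\le n}\lambda_i^{-1/2}\zeta_i\phi_i$. Then
\[
\Ee^x\eup^{-\theta\mathcal Q}=\Ee_\zeta\,\Ee^x\eup^{\mathrm iT\mu_T(h)} .
\]
Put $\Sigma(h)=\int_0^\infty\mu(hP_t^\alpha h)\,\dd t$. By \eqref{ultra}, $(P_t^\alpha)$ has a spectral gap on $C(M)$. We use analytic perturbation of its simple leading eigenvalue, see e.g.\ \cite{HH}. For $\mu(h)=0$ and small $\|h\|_\infty$, the operator $\Lcal+\mathrm ih$ has an eigenvalue $-\Sigma(h)+O(\|h\|_\infty^3)$ with projection $\mu+O(\|h\|_\infty)$, and the rest of its semigroup decays at a fixed exponential rate. Thus
\[
\Ee^x\eup^{\mathrm iT\mu_T(h)}=\big(1+O(\|h\|_\infty)\big)\eup^{-T\Sigma(h)+O(T\|h\|_\infty^3)}+O(\eup^{-cT}).
\]
If $|\zeta|^2\le T^{3\delta_1}$, then $\|h\|_\infty\le C\sqrt{\theta n/T}\,|\zeta|\le CT^{-1/2+3\delta_1}$, and $T\|h\|_\infty^3\to0$. The complementary event has probability at most $\exp(-cT^{3\delta_1})$. This is negligible, because $\Ee^x\eup^{-\theta\mathcal Q}\ge\eup^{-C\theta}$ by Jensen's inequality and Lemma~\ref{max}. Hence
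\[
\Ee^x\eup^{-\theta\mathcal Q}\sim\Ee_\zeta\,\eup^{-T\Sigma(h)}=\det(1+4\theta\mathsf C)^{-1/2},
\]
where $\mathsf C$ is the symmetric matrix of the quadratic form $\zeta\mapsto\Sigma(\sum_{i\le n}\lambda_i^{-1/2}\zeta_i\phi_i)$.

\step{Step 2: The drift is negligible.}
For smooth $h$ of mean zero, $w=(-\Lcal)^{-1}h$ satisfies $\Sigma(h)=\mu(hw)=\|w\|_{H^\alpha}^2$. It follows that $\|w\|_{H^\alpha}\le\|h\|_{H^{-\alpha}}$. Moreover $w=A^{-\alpha}h+(-\Lcal)^{-1}ZA^{-\alpha}h$. Therefore
\[
0\le\|h\|_{H^{-\alpha}}-\sqrt{\Sigma(h)}\le\|ZA^{-\alpha}h\|_{H^{-\alpha}}\le C\|h\|_{H^{1-3\alpha}} .
\]
The difference vanishes if $Z=0$, and $1-3\alpha<-\alpha$ if $\alpha>1/2$. So $\mathsf C\le\operatorname{diag}(\lambda_i^{-1-\alpha})$. Also, for every $\eta>0$ there is $m$, independent of $n$, such that $\mathsf C\ge(1-\eta)\operatorname{diag}(\lambda_i^{-1-\alpha})$ on the coordinates $i>m$. Restriction to these coordinates can only decrease $\det(1+4\theta\mathsf C)$. Since $\theta=o(\lambda_n^{1+\alpha})$, Weyl's law gives
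\[
\tfrac12\log\det(1+4\theta\mathsf C)\sim\frac\omega2\int_0^\infty\log\Big(1+\frac{4\theta}{\lambda^{1+\alpha}}\Big)\lambda^{\frac d2-1}\,\dd\lambda
=\frac{\omega(4\theta)^b}d\int_0^\infty\frac{u^{b-1}}{1+u}\,\dd u=\mathsf A\theta^b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
\textbf{Step 1: Proof of \eqref{gauss}.}
Note that $d/\beta=b/(1-b)$. If $\delta_0$ is small, Lemma~\ref{laplace} applies with $\theta=\vartheta z^{-1/(1-b)}$ for every fixed $\vartheta>0$. It gives
\[
z^{d/\beta}\log\Ee^x\exp\big(-\vartheta z^{-d/\beta}\,\mathcal Q/z\big)\longrightarrow-\mathsf A\vartheta^b .
\]
The limit is smooth and strictly convex on $(0,\infty)$, and its derivative takes every negative value. Chebyshev's inequality and exponential tilting, as in the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}, give for every $a>0$
\[
-z^{d/\beta}\log\Pp^x(\mathcal Q\le az)\longrightarrow\sup_{\vartheta>0}(\mathsf A\vartheta^b-a\vartheta)=\mathsf Ka^{-d/\beta}.
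\]
Decrease $\delta_0$ so that $z^{-d/\beta}=o(T^{\delta_2})$ and $T^{-3\delta_2}=o(\sqrt z)$. By Lemma~\ref{lin}, we may then replace $\mathcal Q$ by $T\,\Ww_2^2(\mu_T,\mu)$ or by $\|Y_T\|_2^2/T$. This proves \eqref{gauss}.

\step{Step 2: Proof of \eqref{chung}.}
Let $\psi(t)=\sqrt t\,(\log\log t)^{-\beta/(2d)}$ and $a_*=\mathsf K^{\beta/(2d)}$. Lemma~\ref{lin} along $T=2^k$ and the Borel--Cantelli lemma show that $t\,\Ww_2(\mu_t,\mu)-\|Y_t\|_2=o(\psi(t))$ almost surely. So we must prove that $\liminf\|Y_t\|_2/\psi(t)=a_*$. By Step~1, uniformly in $x$,
\begin{equation}\label{lil}
\Pp^x\big(\|Y_T\|_2\le a\psi(T)\big)=(\log T)^{-(a_*/a)^{2d/\beta}+o(1)} .
\end{equation}

Let $a<a_*$ and $T_k=\exp(k^{1-\eta})$. For small $\eta>0$ the probabilities \eqref{lil} are summable along $(T_k)$, so $\|Y_{T_k}\|_2>a\psi(T_k)$ eventually. We have $T_{k+1}-T_k\le Ck^{-\eta}T_k$. Lemma~\ref{max} with $u=\log^2k$ shows that eventually
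\[
\sup_{T_k\le t\le T_{k+1}}\|Y_t-Y_{T_k}\|_2\le C\sqrt{T_k}\,k^{-\eta/2}\log^2k=o(\psi(T_k)).
\]
Hence the lower limit is at least $a_*$.

Let $a>a_*$ and $T_k=\exp(k^{1+\eta})$. Consider the events $\{\|Y_{T_k}-Y_{T_{k-1}}\|_2\le a\psi(T_k)\}$. For small $\eta>0$, \eqref{lil} shows that their conditional probabilities, given the path up to $T_{k-1}$, are not summable. By L\'evy's extension of the Borel--Cantelli lemma, infinitely many of them occur. By Lemma~\ref{max}, eventually $\|Y_{T_{k-1}}\|_2\le\sqrt{T_{k-1}}\log^2k=o(\psi(T_k))$. Hence the lower limit is at most $a_*$.
\end{proof}

\end{document}
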